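# Time-Bounded MTL-Model Checking of Parametric Timed Automata is Decidable Unless Two Parameters are Independently Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaas showed that model checking parametric timed automata against metric temporal logic (MTL) is undecidable with one clock and one parameter. We determine when a time bound restores decidability. Formulae are parameter-free and interpreted pointwise over finite timed words, and the parameter valuations range over a rational polyhedron $D$. Call two parameters *independently small* if the projection of $D$ onto them is two-dimensional and has the origin in its closure. If there is no such pair, then the set of valuations under which a formula holds up to a given time bound is computable, for any number of clocks and parameters. With numbers in binary, it is then EXPSPACE-complete whether the formula holds under all valuations, and 2NEXPTIME-complete whether it holds under some valuation. For every $D$ with such a pair, both questions are undecidable, even with one clock. We also answer a question of Quaas on L/U automata: without a time bound, it is undecidable whether a formula holds under some valuation, even with one clock and one parameter.

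## 1 Introduction

The correctness of a real-time system depends on periods, delays and deadlines that are often fixed late in its design. Parametric timed automata [3] model this by allowing unknown bounds in the clock constraints of a timed automaton [2]. Given a requirement in metric temporal logic (MTL), one would like to know for which values of the parameters it is met.

Without parameters, MTL-model checking over finite timed words is decidable [27]. Quaas [28] proved that one clock and one rational parameter make it undecidable. Her proof uses constraints $x=p$. She suggested parametric equalities as a source of undecidability, and asked about L/U automata, in which they cannot occur.

A standard remedy for undecidability in real-time verification is to observe the system only up to a given time [25]. For parametric timed automata this has looked unpromising, because time-bounded reachability is undecidable with three clocks and two parameters [5]; see also [4, Section 3.3]. A time bound does not limit the number of periods of length $p$ in a run, since $p$ can be arbitrarily small.

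In this paper we locate the decidability border for time-bounded MTL-model checking. It depends only on how the parameters can approach zero. Suppose that the valuations range over a rational polyhedron. If no two parameters can tend to zero together with a variable ratio, then we compute the exact set of correct valuations, and we determine the complexity of its emptiness and universality problems. This covers all automata with one parameter. It also covers automata with one unrestricted parameter and any number of parameters that are bounded away from zero. The number of clocks is arbitrary and equalities are allowed. For every other polyhedron, one clock suffices for undecidability.

We then show that removing equalities is no substitute for the time bound. In unbounded time, the existence of a correct valuation is undecidable for L/U automata with one clock and one parameter. The same proof shows that robust MTL-model checking of ordinary timed automata under guard enlargement is undecidable over finite words. Both problems become decidable under a time bound.

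*Related work.* In unbounded time, reachability is undecidable with three clocks and one parameter, whether rational [24] or integer [6]. In discrete time, two parametric clocks give decidability with one parameter [9, 16] and undecidability with two [31]. L/U automata were introduced in [18]. For integer parameters, they can be model checked against a parametric logic without punctual intervals [8]. Robust model checking is decidable for the fragment coFlat-MTL [7].

Our algorithm builds on two known ideas. The first is to cut a bounded time line into pieces and read them in parallel, as Ouaknine, Rabinovich and Worrell do for systems without parameters [25]. The second is that reachable clock values of timed automata are definable in linear arithmetic over reals and integers. This is due to Comon and Jurski [11], and our Lemma 4.7 adapts the later proofs in [29, 13]. We connect the two by showing that, once the pieces are read in parallel, the small parameter can serve as the unit of time. All other constraints then concern only boundedly many events.

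The 2NEXPTIME lower bound combines Quaas's use of a parameter to rule out insertion errors with the prime encoding of Stockmeyer and Meyer [30]. Storing counters as multiples of a difference of two parameters, as in Section 4.8, is in the spirit of [5]. The result on L/U automata combines the MTL encoding of faulty machines [26] with the budget argument that Mayr used for lossy counter machines [21]. Furia and Spoletini [14] prove related undecidability results on the variability of models of MTL formulae.

## 2 Parametric Timed Automata

Fix a finite alphabet $\Sigma$, a finite set $\mathcal X$ of clocks and a finite set $\mathcal P$ of parameters. An *atom* has the form $x\sim c$, with $x\in\mathcal X$, ${\sim}\in\{<,\le,=,\ge,>\}$ and a *bound* $c\in\mathbb N\cup\mathcal P$. A *guard* is a conjunction of atoms.

A *parametric timed automaton* $\mathcal A$ has finitely many locations, some initial and some final, and finitely many edges $(\ell,a,\phi,\lambda,\ell')$. Here $a\in\Sigma$, $\phi$ is a guard, and $\lambda\subseteq\mathcal X$ is the set of clocks that the edge resets. It is *deterministic* if it has one initial location and distinct edges with the same source and letter have incompatible guards. It is an *L/U automaton* if each parameter occurs either only with $\ge,>$ (a *lower* parameter) or only with $\le,<$ (an *upper* parameter).

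A *timed word* is a sequence $w=(a_1,t_1)\dots(a_m,t_m)$ of *events*, with $m\ge1$ and real timestamps $0\le t_1\le\dots\le t_m$. A *valuation* is a map $\pi:\mathcal P\to\mathbb R_{\ge0}$. The language $L_\pi(\mathcal A)$ contains $w$ if some path from an initial to a final location is labelled $a_1\dots a_m$ and its $j$-th guard holds under $\pi$ at time $t_j$, for all $j$. The value of a clock is the time since its latest reset on an earlier edge, or since time $0$ if there is none. For an integer $T\ge1$, let $L^T_\pi(\mathcal A)$ consist of the words in $L_\pi(\mathcal A)$ with $t_m<T$.

A *domain* is a non-empty set $D$ of valuations defined by a finite conjunction of strict or non-strict linear inequalities with rational coefficients. Distinct parameters $p,q$ are *independently small* in $D$ if
$$\{(\pi(p),\pi(q))\mid \pi\in D\}\subseteq\mathbb R^2$$
has non-empty interior and has $(0,0)$ in its closure. A domain without such a pair is *single-scale*.

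**Example 2.1.** Every domain with one parameter is single-scale. So is the domain given by $p>0$ and $\frac1{10}\le q\le r$. So is the domain given by $0<p<1$, $q=2p$ and $r=1-p$, which also shows how linear expressions can be used as bounds. In the domain $p<q<2p$, the two parameters are independently small.

## 3 Metric Temporal Logic

MTL formulae are generated by
$$\varphi::=a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf U_I\,\varphi,$$
where $a\in\Sigma$ and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. Formulae contain no parameters. The formula $a$ holds at the events with letter $a$. The formula $\alpha\,\mathsf U_I\,\beta$ holds at event $i$ if there is $j>i$ such that $t_j-t_i\in I$, $\beta$ holds at $j$, and $\alpha$ holds at all events strictly between $i$ and $j$. We write $w\models\varphi$ if $\varphi$ holds at the first event of $w$.

As usual, $\mathsf F_I\varphi=\mathtt{true}\,\mathsf U_I\,\varphi$, $\mathsf G_I\varphi=\neg\mathsf F_I\neg\varphi$ and $\mathsf X_I\varphi=\mathtt{false}\,\mathsf U_I\,\varphi$. We omit $I=[0,\infty)$ and put $\overline{\mathsf G}_I\varphi=\varphi\wedge\mathsf G_I\varphi$. A set of letters stands for the disjunction of its elements.

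Given $\mathcal A$ and $\varphi$, a valuation $\pi$ is *safe* if all words in $L_\pi(\mathcal A)$ satisfy $\varphi$. It is *$T$-safe* if all words in $L^T_\pi(\mathcal A)$ do.

**Time-Bounded MTL-Model Checking Problems**

**INPUT:** A parametric timed automaton $\mathcal A$, an MTL formula $\varphi$, a domain $D$ and an integer $T\ge1$, with all numbers in binary.

**EXISTENTIAL QUESTION:** Is some $\pi\in D$ $T$-safe?

**UNIVERSAL QUESTION:** Is every $\pi\in D$ $T$-safe?

The *unbounded* problems have "safe" in place of "$T$-safe". In [28] the problem is stated in existential form, while the reduction given there concerns the universal form. We treat both.

## 4 Main Results

**Theorem 4.1.** *For single-scale domains $D$, the following hold.*

1. *In doubly exponential time one can compute a partition of $D$ into domains and, for each part, a positive affine function $h$ and a quantifier-free formula defining the $T$-safe valuations $\pi$ of that part. The formula refers to the numbers $1/h(\pi)$ and $\pi(p)/h(\pi)$, $p\in\mathcal P$. Its atoms are linear inequalities and congruences on their integer parts, and linear inequalities on their fractional parts.*
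2. *The universal time-bounded problem is EXPSPACE-complete.*
3. *The existential time-bounded problem is 2NEXPTIME-complete.*

*Both lower bounds hold for deterministic automata with one clock and one parameter, and $D=\mathbb R_{\ge0}$.*

**Theorem 4.2.** *For every fixed domain that is not single-scale, both time-bounded problems are undecidable, even for one clock and $T=18$.*

**Theorem 4.3.** *The unbounded existential problem is undecidable for deterministic L/U automata with one clock and one parameter. This holds for a lower parameter with $D=\mathbb R_{\ge0}$, and for an upper parameter with $D=\mathbb R_{>0}$.*

The proofs show that all three theorems also hold if only rational valuations are admitted, as in [28]. We prove Theorem 4.1 in Sections 4.2 to 4.7, and the other two theorems in Sections 4.8 and 4.9.

### 4.1 Linear Arithmetic and Counter Machines

A *mixed system* is a conjunction of strict or non-strict linear inequalities with rational coefficients, in which each variable ranges over $\mathbb R$ or over $\mathbb Z$. We use three known facts.

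* **(F1)** The lengths of the words accepted by a unary nondeterministic finite automaton with $s$ states form a union of polynomially many progressions $a+d\mathbb N$, with $a=O(s^2)$ and $0\le d\le s$. They can be computed in polynomial time [10, 32].
* **(F2)** A solvable mixed system has a rational solution of polynomial size [12, Chapter 4]. Strict inequalities reduce to non-strict ones by maximising a common slack variable bounded by $1$.
* **(F3)** A block of existential quantifiers in front of a conjunction of linear inequalities can be eliminated in singly exponential time. This holds over the reals [33], and over the integers if congruences are allowed in the result [17].

A *counter machine* has two counters $C_1,C_2$, initially zero, and distinct initial and halting states. Each non-halting state has either one outgoing transition $\mathit{inc}_j$, or two outgoing transitions $\mathit{zero}_j$ and $\mathit{dec}_j$. The latter two are enabled when $C_j=0$ and $C_j>0$, respectively. So the machine has a unique computation. It is undecidable whether this computation halts, and also whether $C_1+C_2$ is bounded along it [23].

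### 4.2 Isolating the Small Scale

Until the end of Section 4.6, fix an input $\mathcal A,\varphi,D,T$ with $D$ single-scale.

**Lemma 4.4.** *There are a positive integer $E$ and a partition of $D$ into at most $3^{|\mathcal P|}$ domains with the following property, where $\varepsilon=1/E$. For each part $D'$ there is an affine function $h$, positive on $D'$, such that each parameter $q$ is of one of two kinds:*

* *fine: there is $k_q\in\mathbb N$ with $\pi(q)=k_qh(\pi)$ for all $\pi\in D'$;*
* *coarse: $\pi(q)\ge\varepsilon$ for all $\pi\in D'$.*

*The number $E$, and each part with its data, can be computed in polynomial time.*

*Proof.* For $p\neq q$, compute $\mu_{pq}=\inf_{\pi\in D}\max(\pi(p),\pi(q))$ by linear programming. Choose $E$ such that $\varepsilon\le\mu_{pq}$ whenever $\mu_{pq}>0$. Partition $D$ according to whether each parameter lies in $\{0\}$, $(0,\varepsilon)$ or $[\varepsilon,\infty)$. Fix a non-empty part $D'$. Parameters of the first sort are fine with $k_q=0$, and those of the third sort are coarse. Let $S$ be the set of the remaining ones. If $S=\emptyset$, take $h=1$.

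Otherwise fix $p\in S$. For any other $q\in S$ we have $\mu_{pq}<\varepsilon$, and hence $\mu_{pq}=0$. So the projection of $D$ onto $p,q$ has the origin in its closure. It is convex, and it has empty interior because $D$ is single-scale. It therefore lies on a line through the origin. Thus $\pi(q)/\pi(p)$ is constant on $D'$, and can be read off a rational point of $D'$ of polynomial size. Let $k_p$ be a common denominator of these ratios, and take $h(\pi)=\pi(p)/k_p$. ∎

Fix a part $D'$. We also call the bound $0$ fine, with $k_0=0$, and call positive integer bounds coarse. We describe $\pi\in D'$ by the vector $z$ with
$$z_*=1/h(\pi),\qquad z_q=\pi(q)/h(\pi)\quad(q\in\mathcal P),$$
and write $z_c=c\,z_*$ for $c\in\mathbb N$. We recover $\pi$ as $\pi(q)=z_q/z_*$. The vectors that describe valuations in $D'$ are defined by linear constraints: $z_*>0$, the inequalities of $D'$ multiplied by $z_*$, and $z_*h(\pi)=1$.

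### 4.3 Encoding Timed Words

Let $n=TE$. Every time $t<T$ is uniquely of the form $i\varepsilon+s$, with $i\in\{0,\dots,n-1\}$ and $0\le s<\varepsilon$. We call $i$ its *track* and $s$ its *offset*.

Let $\pi\in D'$, and let $w$ have all timestamps below $T$. For each offset $s$ that occurs in $w$, form a *column*. It consists of a new letter $\#$, followed by a letter $(i,a)$ for each event $(a,i\varepsilon+s)$, in the order of $w$. All letters of the column get the timestamp $s/h(\pi)$. The *stack* of $w$ is the concatenation of the columns by increasing offset.

Conversely, consider a non-empty sequence of columns, each consisting of $\#$ and at least one further letter, with non-decreasing tracks and a common timestamp. If the timestamps of the columns increase strictly and stay below $\varepsilon z_*$, then the sequence is the stack of a unique $w$.

**Lemma 4.5.** *There is a nondeterministic finite automaton $\mathcal N$, independent of $\pi$, that accepts the untimed stack of $w$ if and only if $w\not\models\varphi$. Its states have size polynomial in $|\varphi|$ and $n$. Its transitions and its initial and final states can be recognised in time polynomial in $|\varphi|$ and $n$.*

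*Proof.* We translate each subformula $\chi$ into a formula $\chi^\circ$ of untimed temporal logic with past, which holds at an event of the stack exactly when $\chi$ holds at that event of $w$. All modalities are strict, and $\mathsf F^-,\mathsf G^-$ are the past versions of $\mathsf F,\mathsf G$. Let $\mathit{tr}_i$ say that the current letter is an event of track $i$.

Only the case $\chi=\alpha\,\mathsf U_I\,\beta$ needs work. Put
$$\alpha_i=(\mathit{tr}_i\to\alpha^\circ),\qquad \beta_i=\mathit{tr}_i\wedge\beta^\circ,\qquad\gamma_i=\beta_i\wedge\mathsf G^-\alpha_i .$$
Each interval $(k\varepsilon,(k+1)\varepsilon)$ is contained in $I$ or disjoint from it. So whether the distance of two events lies in $I$ depends only on their tracks and on the order of their columns.

Suppose the current event is in track $i$. A witness in the same track is described by the disjunction $\omega_{ii}$ of

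* $(\alpha_i\wedge\neg\#)\,\mathsf U\,\beta_i$, included if $0\in I$;
* $\alpha_i\,\mathsf U\,(\#\wedge(\alpha_i\,\mathsf U\,\beta_i))$, included if $(0,\varepsilon)\subseteq I$.

A witness in a track $j>i$ lies in an earlier column, the same column or a later column. With $d=(j-i)\varepsilon$, let $\omega_{ij}$ be the disjunction of

* $\mathsf F^-(\#\wedge\mathsf F^-\gamma_j)$, included if $(d-\varepsilon,d)\subseteq I$;
* $(\neg\#)\,\mathsf U\,\gamma_j$, included if $d\in I$;
* $\mathsf F(\#\wedge\mathsf F\gamma_j)$, included if $(d,d+\varepsilon)\subseteq I$.

The events of $w$ between the current event and such a witness are the rest of track $i$, all tracks strictly between $i$ and $j$, and the part of track $j$ before the witness. Hence we can take
$$\chi^\circ=\bigvee_i\Big(\mathit{tr}_i\wedge\Big(\omega_{ii}\vee\bigvee_{j>i}\big(\omega_{ij}\wedge\mathsf G\alpha_i\wedge\bigwedge_{i<l<j}(\mathsf G^-\alpha_l\wedge\mathsf G\alpha_l)\big)\Big)\Big).$$

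The first event of $w$ is the first event of the lowest non-empty track, which is also definable. So one formula states that $\varphi^\circ$ fails there. It has polynomially many distinct subformulae in $|\varphi|$ and $n$. Let $\mathcal N$ be its tableau automaton, whose states are sets of subformulae [20]. ∎

### 4.4 Encoding Runs

We construct a timed automaton $\mathcal B$ *without parameters*. It reads a stack and simulates one copy of $\mathcal A$ on each track. It has the following clocks:

* a clock $u$, which is reset on every edge;
* a clock $x_i$ for each clock $x$ of $\mathcal A$ and each track $i$;
* clocks $\mathit{first}_{g,i}$ and $\mathit{last}_{g,i}$ for each atom $g$ of $\mathcal A$ and each track $i$. These are never tested.

A location of $\mathcal B$ stores a state of $\mathcal N$, the previous letter, and the set of clocks that have been reset so far. For each track $i$ it also stores an entry location $e_i$ and a current location $\ell_i$ of $\mathcal A$. Initially the $e_i$ are guessed, and $\ell_i=e_i$.

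The automaton runs $\mathcal N$ and checks that the input is a sequence of columns. For the timestamps, it tests $u=0$ on letters $(i,a)$, and $u>0$ on every $\#$ but the first. On a letter $(i,a)$ it chooses an edge $(\ell_i,a,\phi,\lambda,\ell')$ of $\mathcal A$, and treats each atom $g=(x\sim c)$ of $\phi$ as follows.

1. If $x_i$ has been reset before and $c$ is fine, it tests $x_i\sim k_c$.
2. If $x_i$ has been reset before and $c$ is coarse, it requires ${\sim}\in\{<,\le\}$.
3. If $x_i$ has not been reset before, it *postpones* the atom: it resets $\mathit{last}_{g,i}$, and it resets $\mathit{first}_{g,i}$ unless it has done so before.

It then resets $x_i$ for all $x\in\lambda$ and sets $\ell_i:=\ell'$. A location is final if $\mathcal N$ accepts, the previous letter has the form $(i,a)$, $e_0$ is initial, $\ell_i=e_{i+1}$ for all $i<n-1$, and $\ell_{n-1}$ is final.

The *reset vector* $r$ of a run of $\mathcal B$ maps each clock to the time of its last reset, or to $0$ if it is never reset. For a final location $f$, let $R_f$ be the set of reset vectors of the runs from an initial location to $f$.

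The postponed atoms become linear constraints. Recall that $f$ records which clocks have been reset. Put $o_{x,i}=j\varepsilon z_*+r(x_j)$, where $j<i$ is greatest such that $x_j$ has been reset. Put $o_{x,i}=0$ if there is no such $j$. Let $\Theta_f(z,r)$ be the conjunction of $r(u)<\varepsilon z_*$ and of the constraints
$$i\varepsilon z_*+r(y)-o_{x,i}\ \sim\ z_c\tag{1}$$
for all tracks $i$, all atoms $g=(x\sim c)$, and all clocks $y\in\{\mathit{first}_{g,i},\mathit{last}_{g,i}\}$ that have been reset.

**Lemma 4.6.** *A valuation $\pi\in D'$, described by $z$, fails to be $T$-safe if and only if $\Theta_f(z,r)$ holds for some final location $f$ and some $r\in R_f$.*

*Proof.* The checks on columns and the constraint $r(u)<\varepsilon z_*$ say that the input is the stack of a word $w$ with timestamps below $T$. Acceptance by $\mathcal N$ says that $w\not\models\varphi$. The conditions on $e_i$ and $\ell_i$ say that the chosen edges, taken in the order of $w$, form a path of $\mathcal A$ from an initial to a final location. It remains to show that, for any such word and path, all guards hold under $\pi$ exactly when the checks in cases 1 and 2 succeed and all constraints (1) hold.

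Consider an occurrence of $g=(x\sim c)$ in track $i$. Suppose first that $x$ was reset earlier in this track. Then the value of $x$ is $h(\pi)$ times the value of $x_i$, and it is less than $\varepsilon$. If $c$ is fine, $g$ is thus equivalent to $x_i\sim k_c$. If $c$ is coarse, then $x$ is strictly below $c$, so $g$ holds exactly when ${\sim}\in\{<,\le\}$.

Otherwise the occurrence is postponed. The value of $x$ is then measured from time $h(\pi)\,o_{x,i}$ of $w$. If the event has timestamp $t$ in the stack, $g$ is equivalent to
$$i\varepsilon z_*+t-o_{x,i}\sim z_c .$$
For fixed $g$ and $i$, the solutions $t$ form an interval. So all postponed occurrences of $g$ in track $i$ hold if and only if the first and the last one do. This is (1). ∎

### 4.5 Describing the Reset Vectors

Let $Y$ be the set of clocks of $\mathcal B$, and let $K$ be its largest constant. Fix a number $\sigma$, exponential in the size of the input, that bounds this size as well as $|Y|$, the bit length of $K$, the size of a location of $\mathcal B$, and the size of each $\Theta_f$.

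**Lemma 4.7.** *Let $f$ be a final location of $\mathcal B$.*

1. *Whether a rational vector $r$ lies in $R_f$ can be decided in space polynomial in $\sigma$ and the size of $r$.*
2. *In time $2^{\mathrm{poly}(\sigma)}$ one can compute a list of mixed systems, each of size $\mathrm{poly}(\sigma)$, such that $R_f$ is the union of the projections of their solution sets onto $r$.*

*Proof.* A configuration $(\ell,t,r)$ consists of a location, the current time and the current reset vector. Its *type* consists of

* the location $\ell$;
* the order, including equalities, among $0$, the fractional part of $t$, and the fractional parts of all $r(y)$;
* the numbers $\min(\lfloor t\rfloor-\lfloor r(y)\rfloor,K+1)$ for $y\in Y$.

The type determines the truth of all guards. We split runs into three kinds of steps: edges of $\mathcal B$, labelled by the clocks they reset; delays that leave $\lfloor t\rfloor$ unchanged; and *ticks*, which are delays up to time $\lfloor t\rfloor+1$. As in the region construction [2], equality of types is a bisimulation for these steps. Let $G$ be the finite quotient graph. Its vertices have size $\mathrm{poly}(\sigma)$, and its edges can be recognised in time $\mathrm{poly}(\sigma)$.

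We claim that $r\in R_f$ if and only if $G$ has a path from an initial type to a type with location $f$ such that

* (a) $0$ and the fractional parts of the $r(y)$ are ordered as in the last type, and
* (b) for each $y$, exactly $\lfloor r(y)\rfloor$ ticks precede the last reset of $y$, where this count is $0$ if $y$ is not reset.

Every run gives such a path. Conversely, such a path is realised by a run whose reset vector $r'$ has the same integer parts as $r$, and the same order of $0$ and the fractional parts. Choose an increasing bijection $\theta$ of $[0,1)$ that maps the fractional part of each $r'(y)$ to that of $r(y)$. Replace every timestamp $t$ of the run by $\lfloor t\rfloor+\theta(t-\lfloor t\rfloor)$. This fixes time $0$ and preserves all comparisons between differences of timestamps and integers. So we obtain a run with reset vector $r$, which proves the claim.

For part 1, guess the path step by step. Count the ticks in binary, and store for each clock the count at its latest reset. Savitch's theorem removes the nondeterminism.

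For part 2, we may let the path end with its last edge of $\mathcal B$, which is the last reset of $u$. Let $b_1,\dots,b_m$ be the edges of the path at which some clock is reset for the last time, so $m\le|Y|$. Enumerate the $2^{\mathrm{poly}(\sigma)}$ choices for the initial type and for $b_1,\dots,b_m$.

Fix one choice. The segment of the path leading to $b_j$ has prescribed endpoints. Its only other restriction is that each clock it resets is also reset by one of $b_j,\dots,b_m$. The segments can therefore be chosen independently. The possible numbers $N_j$ of ticks in the $j$-th segment are the lengths accepted by a unary automaton whose states are the vertices of $G$. By (F1), they form $2^{\mathrm{poly}(\sigma)}$ progressions $a+d\mathbb N$, where $a$ and $d$ have $\mathrm{poly}(\sigma)$ bits.

For each choice of one progression per segment, we write a mixed system, using variables for the integer and fractional parts of $r$. It states (a), it states that each $N_j$ lies in its progression, and it states
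$$\lfloor r(y)\rfloor=N_1+\dots+N_j,$$
where $b_j$ is the last listed edge that resets $y$. The sum is empty if there is no such edge. By the claim, these systems describe $R_f$. ∎

### 4.6 The Algorithms

**Proof of Theorem 4.1, upper bounds.** By Lemmas 4.6 and 4.7, the vectors $z$ that describe valuations in $D'$ which are not $T$-safe form a union of $2^{\mathrm{poly}(\sigma)}$ sets. Each is the projection of the solution set of a mixed system of size $\mathrm{poly}(\sigma)$.

*Part 2.* If one of these systems is solvable, then by (F2) it has a rational solution of size $\mathrm{poly}(\sigma)$. To refute the universal question, we guess $D'$, $f$, and rational vectors $z,r$ of this size. We check that $z$ describes a valuation in $D'$, that $\Theta_f(z,r)$ holds, and that $r\in R_f$. By Lemma 4.7(1) this takes exponential space. So the universal problem is in EXPSPACE.

*Part 1.* Take one of the systems and clear its denominators. Write its vector of variables as $v+v'$, where $v$ is integral, $v'$ has entries in $[0,1)$, and $v'$ is zero on the integer variables. Each constraint becomes
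$$(a\cdot v-b)+a\cdot v'\sim0 .$$
Here $|a\cdot v'|\le M$, where $M$ is the sum of the absolute values of the entries of $a$. Distinguish whether the integer $a\cdot v-b$ is less than $-M$, greater than $M$, or equal to a given $m\in[-M,M]$. In the first two cases the truth of the constraint is determined. In the last case it is equivalent to $m+a\cdot v'\sim0$.

Doing this for all constraints gives $2^{\mathrm{poly}(\sigma)}$ cases. Each is the conjunction of an integer system in $v$ and a real system in $v'$, both of size $\mathrm{poly}(\sigma)$. By (F3) we can eliminate all variables except the integer and fractional parts of $z$ in time $2^{\mathrm{poly}(\sigma)}$. The negated disjunction of all the results defines the $T$-safe valuations in $D'$.

*Part 3.* We test whether, for some $D'$, this formula is satisfiable together with the linear constraints saying that $z$ describes a valuation in $D'$. After guessing the truth values of the atoms and the residues in the congruences, we are left with a mixed system of doubly exponential size. By (F2), the existential problem is in 2NEXPTIME.

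In both decision procedures (F2) yields rational witnesses. So the answers over rational and real valuations agree. ∎

### 4.7 The Lower Bounds

For an alphabet $\Gamma$ and a new letter $\bot$, let $\mathcal A_\Gamma$ have an initial location $1$, a final location $2$, and the edges
$$(1,a,\,x=0,\,\emptyset,2),\qquad(2,a,\,x=p,\,\{x\},2),\qquad(2,\bot,\,x>0\wedge x<p,\,\emptyset,2)$$
for $a\in\Gamma$. This automaton is deterministic. Letters of $\Gamma$ occur at the consecutive times $0,\pi(p),2\pi(p),\dots$. Let
$$\psi_0=\mathsf X_{=0}\mathtt{true}\vee\mathsf F_{=1}\bot .$$
For $T\ge2$, some word of $L^T_\pi(\mathcal A_\Gamma)$ satisfies $\psi_0$ if and only if $\pi(p)$ is not of the form $1/N$ for an integer $N\ge1$.

A *tiling system* consists of a set $\Gamma$ of tiles, a horizontal and a vertical adjacency relation $R_h,R_v\subseteq\Gamma^2$, and sets $\Gamma_l,\Gamma_r,\Gamma_b,\Gamma_t$ of the tiles allowed on the left, right, bottom and top border of a rectangle. By marking the first column, we may assume that $R_v$ relates two tiles only if both or neither are in $\Gamma_l$, and that no tile of $\Gamma_l$ is a right neighbour in $R_h$. For $H\ge2$ put
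$$\begin{aligned}\psi_H={}&\mathsf G\neg\bot\wedge\Gamma_l\wedge\mathsf G_{(0,1)}\neg\Gamma_l\wedge\mathsf F_{=H}\Gamma_l\wedge\overline{\mathsf G}_{[0,1)}\Gamma_b\wedge\mathsf G_{[H-1,H)}\Gamma_t\\&\wedge\overline{\mathsf G}_{[0,H-1)}\bigvee_{(a,b)\in R_v}(a\wedge\mathsf F_{=1}b)\ \wedge\ \overline{\mathsf G}_{[0,H)}\Big((\Gamma_r\wedge\mathsf X\Gamma_l)\vee\bigvee_{(a,b)\in R_h}(a\wedge\mathsf Xb)\Big).\end{aligned}$$
Read the letter at time $i+j/N$ as the tile in row $i$ and column $j$. Since no tile can be inserted between two grid points, we obtain:

$(*)$ Some word of $L^{H+1}_\pi(\mathcal A_\Gamma)$ satisfies $\psi_H$ if and only if $\pi(p)=1/N$ for some $N$ such that the rectangle of height $H$ and width $N$ can be tiled.

**Proof of Theorem 4.1, lower bounds.** For part 2, take a deterministic Turing machine that works in exponential space $H$. Take the usual tiling system whose columns are its successive configurations on a given input, the last one accepting. By $(*)$, all valuations are $(H+1)$-safe for $\neg\psi_H$ if and only if the input is not accepted.

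For part 3, fix a language in 2NEXPTIME and an input $v$. The Cook–Levin construction gives a 3-CNF formula $F_v$ of doubly exponential size that is satisfiable if and only if $v$ is in the language. Its clauses can be enumerated in exponential space.

Let a natural number encode the assignment in which the $i$-th variable is true exactly when the $i$-th prime divides the number. Call a pair $(m,r)$ with $0\le r<m$ *refuting* if $m$ is the product of the primes of the variables of some clause, and $r$ encodes an assignment that falsifies this clause. A number $N'$ encodes a satisfying assignment if and only if no pair $(m,N'\bmod m)$ is refuting.

Refuting pairs can be recognised in exponential space. So there are $H=2^{\mathrm{poly}(|v|)}$ and a fixed deterministic Turing machine $V$ with the following properties. The numbers in refuting pairs have at most $H$ bits. Given $v$ and $H$-bit numbers $m,r$ on parallel tracks of a tape with $H$ cells, $V$ stays on these cells, halts, and accepts exactly if $(m,r)$ is refuting.

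Consider tables with $H$ rows and columns $0,\dots,N-1$. For some pair $r<m$, column $j$ holds $m$, $r$ and $j\bmod m$ in binary, together with the configuration of $V$ after $j$ steps on $(v,m,r)$. Halting configurations are repeated. Call the table *valid* if, in its last column, either $V$ has not yet halted, or $V$ has accepted and $(N-1)\bmod m=r$.

The conditions on the first column, on two adjacent columns and on the last column can be checked by finite automata of size polynomial in $|v|$ that read from bottom to top. Let each cell also carry the contents of its right neighbour, flags for the first and last column, and the states of these automata. This gives, in polynomial time, a tiling system that tiles the rectangle of height $H$ and width $N$ exactly when there is a valid table with $N$ columns.

If $F_v$ is unsatisfiable, then for every $N\ge1$ some pair $(m,(N-1)\bmod m)$ is refuting, and its table is valid. If $F_v$ is satisfiable, then arbitrarily large numbers $N-1$ encode a satisfying assignment. Choose one that exceeds the running time of $V$ on all pairs of $H$-bit numbers. Then no table with $N$ columns is valid.

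Hence some valuation is $(H+1)$-safe for $\mathcal A_\Gamma$ and $\neg(\psi_0\vee\psi_H)$ if and only if $F_v$ is satisfiable. ∎

### 4.8 Two Independently Small Parameters

Let $p,q$ be independently small in $D$. Choose a rational interior point $(a,b)$ of the projection of $D$ onto $p,q$, and positive integers $k,l$ with $ka=lb$. For a valuation $\pi$, put
$$P=2k\,\pi(p),\qquad Q=2l\,\pi(q).$$
For all sufficiently small $\eta>0$, the point $(a,(1+\eta)b)$ is also interior. Since the projection is convex and has the origin in its closure, it contains $\lambda\cdot(a,(1+\eta)b)$ for all $0<\lambda\le1$. So $D$ contains rational valuations for which both $P$ and $(Q-P)/P$ are positive and as small as we like. Call $\pi$ *proper* if $P<1$ and $P<Q<3P/2$.

Let $\mathcal M$ be a counter machine. We represent its counters by three non-decreasing numbers $n_0,n_1,n_2$, initially zero, with $C_j=n_j-n_0$. A transition $\mathit{inc}_j$ *raises* $n_j$ by one, $\mathit{dec}_j$ raises $n_0$ and $n_{3-j}$, and $\mathit{zero}_j$ raises nothing.

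A *simulation word* has six parts, over disjoint copies of the alphabet. Part $i\in\{0,\dots,5\}$ lies in $[3i,3i+3)$ and begins at time $3i$ with a letter on which the only clock $x$ is reset. The automaton puts the first event at time $0$, and the formula enforces the rest of this layout. Within a part, the automaton measures multiples of $\pi(p)$ and $\pi(q)$ by auxiliary letters that have guard $x=p$ or $x=q$ and reset $x$.

* **Part 0** is divided into *rounds* $[\rho P,(\rho+1)P)$, for $\rho=0,1,\dots$, by auxiliary letters at distance $\pi(p)$ that carry their number modulo $2k$. Round $\rho$ contains one occurrence each of $(0,\tau_\rho)$, $(1,\tau_\rho)$ and $(2,\tau_\rho)$, with $(0,\tau_\rho)$ first, for some transition $\tau_\rho$ of $\mathcal M$. These letters have guard $x<p$ and do not reset $x$. In round $0$ they occur at time $0$. The automaton checks that $\tau_0\tau_1\dots$ is a path from the initial state of $\mathcal M$. At $(0,\tau)$, the formula requires $\mathsf F_{=0}(j,\tau)$ if $\tau$ is a $\mathit{zero}_j$ transition, and $\neg\mathsf F_{=0}(j,\tau)$ if it is a $\mathit{dec}_j$ transition.
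* **Part $j+1$**, for $j\in\{0,1,2\}$, contains a sequence of letters $(j,\tau)$, starting at the beginning of the part. The automaton makes the delay from $(j,\tau)$ to the next such letter $Q$ if $\tau$ raises $n_j$, and $P$ otherwise. The formula requires each letter $(j,\tau)$ of part 0 to have a copy exactly $3(j+1)$ time units later.
* **Parts 4 and 5** contain letters $c_1,c_2,c_3$ at times $12+P$, $12+3P/2$ and $15+Q$. The formula requires $\mathsf F_{<13}c_1\wedge\mathsf F(c_1\wedge\mathsf F_{>3}c_3)\wedge\mathsf F(c_2\wedge\mathsf F_{<3}c_3)$, which says that $\pi$ is proper.

**Lemma 4.8.** *In every simulation word, $\tau_0\tau_1\dots$ is a prefix of the computation of $\mathcal M$. The letter $(j,\tau_\rho)$ of round $\rho$ occurs at time $\rho P+n_j(Q-P)$, where $n_j$ is the value after $\rho$ steps.*

*Proof.* The valuation is proper, so $0<P<Q$. The letters $(j,\tau_\rho)$ and $(j,\tau_{\rho+1})$ lie in adjacent rounds. Their distance is therefore positive and less than $2P$. If a further letter $(j,\tau)$ occurred between their copies in part $j+1$, the distance would be at least $2P$. So the copies are consecutive, and the distance is $Q$ if $\tau_\rho$ raises $n_j$ and $P$ otherwise. The timestamps follow by induction.

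In particular, $(0,\tau_\rho)$ and $(j,\tau_\rho)$ are simultaneous exactly when $n_j=n_0$. By induction, the conditions on part 0 then ensure that each $\tau_\rho$ is enabled. ∎

**Proof of Theorem 4.2.** If $\mathcal M$ halts after $m$ steps, choose a proper rational $\pi_0\in D$ with $mQ<1$ and $m(Q-P)<P/2$. Under $\pi_0$, the timestamps of Lemma 4.8 give a simulation word for the whole computation.

For the universal problem, let $\varphi$ say that the word is not a simulation word whose last transition enters the halting state. If $\mathcal M$ halts, then $\pi_0$ is not $18$-safe. Otherwise every valuation is $18$-safe, by Lemma 4.8.

For the existential problem, call a simulation word *exhausted* if some letter $(j,\tau)$ of part 0 occurs at a time $\ge1$ or in the second half of its round. This is expressible in MTL because the auxiliary letters are numbered. We also let the automaton and the formula recognise three kinds of *witnesses*, each announced by its own letter at time $0$:

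* $2k$ steps with guard $x\le p$ and a reset, ending at time $1$; such a word exists if and only if $P\ge1$;
* $2l$ steps with guard $x\le q$ and a reset, ending at time $2$; such a word exists if and only if $Q\ge2$;
* parts 4 and 5 alone, with the requirement that $Q\le P$ or $Q\ge3P/2$.

If $P<1$ and $Q<2$, then parts 4 and 5 fit into their intervals. So a witness exists exactly when $\pi$ is not proper. Let $\varphi$ say that the word is neither a witness nor an exhausted simulation word.

If $\mathcal M$ halts, then $\pi_0$ has no witness, and by Lemma 4.8 it has no exhausted simulation word. So it is $18$-safe.

Suppose that $\mathcal M$ does not halt. Valuations that are not proper have witnesses, so let $\pi$ be proper. Follow the computation with the timestamps of Lemma 4.8, up to the first round $\rho$ in which some timestamp is at least $1$ or some $n_j(Q-P)$ is at least $P/2$. By minimality, in this round we have $n_j(Q-P)<P/2+(Q-P)<P$ for all $j$, and $(\rho+1)P<1+2P<3$. So all letters fit into their rounds and parts, and we obtain an exhausted simulation word. Thus no valuation is $18$-safe. ∎

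### 4.9 L/U Automata in Unbounded Time

Let $\mathcal M$ be a counter machine. We define a program that works on a multiset of *tokens* of types $0,1,2$. It has four kinds of operations:

* $\mathit{create}$ adds a token of type $0$;
* $\mathit{delete}$ removes a token of type $0$;
* $\mathit{change}(a,b)$ turns a token of type $a$ into one of type $b$;
* $\mathit{absent}(A)$ checks that no token has a type in $A$.

Its states are those of $\mathcal M$ together with $\mathit{load}$, $\mathit{start}$ and $\mathit{clean}$. Its *instructions* are as follows.

* At $\mathit{load}$ there is a $\mathit{create}$ loop. An instruction $\mathit{go}$, with operation $\mathit{absent}(\emptyset)$, leads to $\mathit{start}$.
* From $\mathit{start}$, $\mathit{absent}(\{1,2\})$ leads to the initial state of $\mathcal M$.
* The transitions $\mathit{inc}_j$, $\mathit{dec}_j$ and $\mathit{zero}_j$ become $\mathit{change}(0,j)$, $\mathit{change}(j,0)$ and $\mathit{absent}(\{j\})$.
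* From every state of $\mathcal M$, $\mathit{absent}(\{0\})$ leads to $\mathit{clean}$.
* At $\mathit{clean}$ there are loops $\mathit{change}(1,0)$ and $\mathit{change}(2,0)$, and $\mathit{delete}$ leads back to $\mathit{start}$.

We encode a computation by one *block* per time unit. A block consists of an instruction followed by the tokens present before it is executed. A token of type $a$ is written $a$, or $\hat a$ if the instruction acts on it. Put $[a]=a\vee\hat a$, $\mathit{tok}=[0]\vee[1]\vee[2]$ and $\mathit{mk}=\hat0\vee\hat1\vee\hat2$. Let $\psi$ be the conjunction of the following conditions.

* Timestamps increase strictly, the first letter is the $\mathit{create}$ loop, and a letter $\mathit{end}$ occurs at the last event and nowhere else.
* Each instruction satisfies $\mathsf G_{(0,1)}\mathit{tok}$. One time unit later comes an instruction that leaves its target state. If this state is $\mathit{start}$, then $\mathit{end}$ may come instead.
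* $\mathsf G(\mathit{mk}\to\neg(\mathit{tok}\,\mathsf U\,\mathit{mk}))$, and $\mathsf G(a\to\mathsf F_{=1}[a])$ for each type $a$.
* Each instruction satisfies the formula for its operation:

$$\begin{array}{ll}\mathit{absent}(A):&\mathsf G_{(0,1)}\neg\big(\mathit{mk}\vee\bigvee_{a\in A}[a]\big)\\ \mathit{change}(a,b):&\mathsf F_{(0,1)}(\hat a\wedge\mathsf F_{=1}[b])\\ \mathit{delete}:&\mathsf F_{(0,1)}\hat0\\ \mathit{create}:&\mathsf G_{(0,1)}\neg\mathit{mk}\wedge\overline{\mathsf G}_{[0,1)}\big(\mathsf X\neg\mathit{tok}\to\mathsf F_{=1}\mathsf X[0]\big)\end{array}$$

The last formula puts a new token into the next block, behind all copies of the current tokens. Distinct tokens have distinct copies. So in a model of $\psi$, each operation is enabled, and the next block contains its result, possibly with additional *inserted* tokens. We regard $\mathit{end}$ as a visit to $\mathit{start}$ with no tokens. Conversely, every exact computation that begins with $\mathit{create}$ and ends in $\mathit{start}$ with no tokens is encoded by a model, for any placement of the tokens in the first block.

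**Lemma 4.9.** *If $C_1+C_2\le s$ throughout the computation of $\mathcal M$, then every model of $\psi$ has at most $s$ tokens at its first visit to $\mathit{start}$. If $C_1+C_2$ is unbounded, then from $\mathit{start}$ with any number of tokens, all of type $0$, an exact computation leads to $\mathit{start}$ with no tokens.*

*Proof.* Let $m_1,m_2,\dots$ be the numbers of tokens at the visits to $\mathit{start}$ in a model. The last of them is $0$. Between two visits there is one $\mathit{delete}$ and no $\mathit{create}$. So $m_{i+1}\ge m_i-1$, with equality only if no token is inserted.

Suppose that $m_1>s$, and take the last $i$ with $m_i>s$. Then $m_i=s+1$ and $m_{i+1}=s$, and no token is inserted between these visits. This stretch starts with tokens of type $0$ only, simulates $\mathcal M$ exactly, and passes $\mathit{absent}(\{0\})$. At that point $C_1+C_2=s+1$, a contradiction.

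If $C_1+C_2$ is unbounded, then it takes every value $m$. With $m\ge1$ tokens the program can therefore reach $\mathit{clean}$, and return to $\mathit{start}$ with $m-1$ tokens of type $0$. The claim follows by induction. ∎

**Proof of Theorem 4.3.** We take $\varphi=\neg\psi$ and use two deterministic automata with one clock, in which all locations are final.

The first has guard $x=0$ on its first event, guard $x\ge p$ on later occurrences of $\mathit{go}$, and no other guards or resets. A model of $\psi$ that it accepts executes $\mathit{create}$ at least $\pi(p)$ times, so $m_1\ge\pi(p)$.

The second has guard $x\le p$ and resets $x$ on every event up to and including the second instruction. It has no guards afterwards. A model of $\psi$ that it accepts has at least $1/\pi(p)-1$ tokens in its first block, so $m_1\ge1/\pi(p)-1$.

If $C_1+C_2$ is bounded by $s$, then by Lemma 4.9 the value $s+1$ is safe for the first automaton, and $1/(s+2)$ is safe for the second.

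Suppose that $C_1+C_2$ is unbounded. By Lemma 4.9, $\psi$ has models starting at time $0$ with arbitrarily many $\mathit{create}$ steps. It also has such models with arbitrarily many equally spaced tokens in the first block. So no value is safe for the first automaton, and no positive value is safe for the second. As boundedness is undecidable, the theorem follows. ∎

## 5 Discussion

We record two consequences. For a timed automaton $\mathcal A$ without parameters, let $\mathcal A_\delta$ be obtained by splitting equalities into two inequalities, adding $\delta$ to all upper bounds, and subtracting $\delta$ from all lower bounds. *Robust MTL-model checking* asks whether there is $\delta>0$ such that all finite timed words accepted by $\mathcal A_\delta$ satisfy $\varphi$.

**Corollary 5.1.** *Robust MTL-model checking is undecidable, even for one clock. Its time-bounded version is decidable. Both time-bounded problems are decidable for L/U automata with any number of parameters, over $D=\mathbb R_{\ge0}^{\mathcal P}$ and over $D=\mathbb R_{>0}^{\mathcal P}$.*

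*Proof.* The second automaton in the proof of Theorem 4.3 is the enlargement by $\pi(p)$ of an automaton whose only guard is $x\le0$. This gives undecidability.

For the time-bounded version, we may assume $\delta<1$ by monotonicity, and drop negative lower bounds. Treat the remaining bounds $c\pm\delta$ as parameters. They range over a line segment, which is single-scale.

In an L/U automaton, raising lower parameters and lowering upper parameters can only remove words [18]. Moreover, all values $\ge T$ behave alike below time $T$. For the existential problem, we may thus set all lower parameters to $T$ and make all upper parameters equal. For the universal problem we exchange the two roles. Both resulting domains are single-scale. ∎

The algorithm uses the specification only through the automaton $\mathcal N$, so it extends beyond MTL.

**Corollary 5.2.** *For single-scale domains, the computability and decidability statements of Theorem 4.1, without the complexity bounds, hold for monadic second-order sentences over the events of a timed word, with the order of events, letter predicates and predicates $t_j-t_i\in I$ for intervals $I$ as in Section 3.*

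*Proof.* On the stack, these predicates depend only on the letters of the two events, on their order, and on whether a $\#$ separates them. So the sentence translates into monadic second-order logic over finite words, and Büchi's theorem provides $\mathcal N$. ∎

Our results suggest that undecidability comes from the presence of two independent unbounded ratios between durations. In [28] these are the length of a run relative to the time unit, and the time unit relative to $p$. In Theorem 4.2 they are $1/P$ and $P/(Q-P)$. With a time bound and a single-scale domain, the construction needs only the ratio $1/h$, and a finite automaton can keep track of it.

We have not treated parameters inside formulae, or infinite words. We also do not know the least time bound for which Theorem 4.2 holds with one clock.
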